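# The Exact Value of a Confounded Study for Conditional Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small randomized controlled trial (RCT) is often paired with a large observational study (OBS) whose confounding is unknown. Jung and Yang (2026) proposed two learners of the conditional average treatment effect (CATE), DR-Fusion and R-Fusion, that borrow from such a study without modeling its bias. We determine how much any learner can borrow when the two populations share potential-outcome regressions in a linear sieve of dimension $p$, with noise variance at most $\sigma^2$. With $n$ trial units, $N\gg p$ observational units, and half of each population treated, the minimax risk is
$$
\{1+o(1)\}\,\frac{4\sigma^2p}{n+2p\log(N/p)} .
$$
This holds for linear models in Gaussian covariates and additive models in independent covariates, once $n$ and $p$ exceed a power of $\log N$. An arbitrarily confounded study is therefore worth $2p\log(N/p)$ trial units. In particular, $O(p)$ observational units and $O(\log p)$ trial units suffice to learn a dense CATE to any fixed accuracy. DR-Fusion and R-Fusion need order $p$ trial units, even with an unlimited OBS.

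## 1 Introduction

An RCT gives unconfounded evidence on few units, and an OBS gives confounded evidence on many. We ask how many trial units the OBS can replace when the target is the CATE and nothing is known about how the OBS treatments were chosen.

The learners of Jung and Yang (2026), DR-Fusion (DRF) and R-Fusion (RF), use the OBS twice. Its regressions enter the trial's pseudo-outcome, and its covariates enter a prediction-powered correction of the loss. For a linear sieve of fixed dimension $p$, these devices lower the coefficient of $1/n$ in the risk (their Thm. 5). That analysis leaves open whether more can be gained without a model of the bias. We show that much more can be gained when $p$ is large, and we find the exact limit. We prove three things.

1. **A lower bound** for all learners. In the balanced case, the OBS replaces at most $\{2+o(1)\}\,p\log(N/p)$ trial units. A bound of the same order holds for every sieve with bounded leverage (Sec. 3).
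2. **A learner that attains the constant**, List-Fusion. It needs no bias model, overlap condition, noise law, or density-ratio estimate. It is not computationally efficient (Sec. 4).
3. **Two examples.** In the first, DRF and RF need order $p$ trial units where order $\log p$ suffice. The second shows that order $\log p$ are necessary, however large the OBS is (Sec. 5).

Section 2 states the model, and Appendix A contains the proofs.

### 1.1 Related Work

**CATE fusion.** Kallus et al. (2018) and Asiaee et al. (2023) correct an OBS fit on the trial. They gain when the discrepancy is simple, for example sparse. Karlsson et al. (2026) and Jung and Yang (2026) avoid a bias model and use the OBS to reduce the variance of a trial-based loss. Table 1 compares these approaches with ours.

**Lower bounds for fusion.** Chen et al. (2021) find the minimax rate for a scalar effect given a bound on the OBS bias. Gao et al. (2026) show that, for a linear CATE and bounded outcomes, an unlimited OBS does not improve the order $p/n$ in general. Our results show that the answer depends on the sieve (Remark 1).

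**Selection and tails.** The use of extreme covariates to overcome selection goes back to Chamberlain (1986) and Heckman (1990). The closest results concern regression with data missing not at random (Ma et al., 2024; Verchand et al., 2026). The latter obtain squared error of order $1/\log(N/p)$, up to iterated logarithms, so this order is not new. They assume Gaussian covariates, Gaussian noise, and a selection probability bounded below at every outcome, and they need no trial. We bound only the noise variance and leave selection unrestricted. The OBS alone is then inconsistent (Prop. 3), and we find the exact risk of the two samples together.

**Techniques.** Using untrusted data to make a list, and trusted data to choose from it, is due to Charikar et al. (2017). Our shrinkage step and nearly Gaussian prior follow Pinsker (1980), and Eq. (2) is a hardest subproblem in the sense of Donoho (1994).

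*Table 1: Guarantees for a dense linear target.*

| Work | Restriction on the confounding | Guarantee for $n\ll p$ | Matching lower bound |
|---|---|---|---|
| Kallus et al.; Asiaee et al. | bias model | if the bias is simple | × |
| Karlsson et al.; Jung and Yang | none | × | × |
| Verchand et al. (no trial) | bounded selection, Gaussian noise | ✓ | nearly, in order |
| List-Fusion | none beyond Assumption 1 | ✓ | exact constant |

## 2 Background and Setting

A unit has covariates $X$, a treatment $A\in\{0,1\}$, and an outcome $Y=Y(A)$. We observe independent i.i.d. samples of sizes $n$ and $N$ from the trial law $P_R$ and the OBS law $P_O$. The trial assigns $A=a$ with probability $e_a\in(0,1)$, independently of $(X,Y(0),Y(1))$.

In the OBS, $A$ may depend on $(X,Y(0),Y(1))$ in any way, even deterministically. We fix only the marginal fractions $\pi_a\triangleq P_O(A=a)\in(0,1)$.

The sieve $\zeta=\zeta(X)\in\mathbb R^p$ is normalized so that $\mathbb E_R[\zeta\zeta^\top]=I$. Fix $\sigma>0$, $\delta\ge0$, and $L\ge1$.

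**Assumption 1 (Outcomes).** For each $a$, $Y(a)=\zeta^\top\beta_a+\xi_a$ with $\|\beta_a\|\le L\sigma$, and
$$
\mathbb E_R[\xi_a\mid X]=0,\qquad |\mathbb E_O[\xi_a\mid X]|\le\delta\sigma,\qquad \mathrm{Var}_S(\xi_a\mid X)\le\sigma^2\quad(S=R,O).
$$

**Assumption 2 (Covariate domains).** $P_O^X\ll P_R^X$ and $\mathbb E_R[(dP_O^X/dP_R^X)^2]\le L^2$.

Some link between the sources is needed, since otherwise the OBS could be pure noise. When $\delta=0$, the populations share their potential-outcome regressions, as in the experiments of Jung and Yang. A positive $\delta$ allows any bounded difference between them.

The target is $\tau_0=\zeta^\top(\beta_1-\beta_0)$, and the risk of $t$ is $\mathcal R_0(t)\triangleq\mathbb E_R[\{t(X)-\tau_0(X)\}^2]$. For given $P_R^X$ and $\zeta$, let $\mathcal P$ be the set of pairs $(P_R,P_O)$ described above, and let
$$
\mathcal M(n,N)\triangleq\inf_{\widehat\tau}\ \sup_{\mathcal P}\ \mathbb E[\mathcal R_0(\widehat\tau)].
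$$

*Table 2: Notation.*

| Symbol | Meaning |
|---|---|
| $\ell\triangleq\log(N/p)$ | logarithmic OBS size |
| $\mathbf 1_a\triangleq\mathbf 1\{A=a\}$ | arm indicator |
| $\mathbb P_N$ | average over the OBS |
| $\mathrm{clip}_t(y)\triangleq\max\{-t,\min(y,t)\}$ | clipping |
| $\gamma_a\triangleq\sqrt{(1-\pi_a)/\pi_a}$, $\ B_a\triangleq\delta+\gamma_a$ | bias allowance of arm $a$ |

The variance bound limits what confounding can do at each covariate value.

**Lemma 1 (Pointwise bias).** Let $\chi_a\triangleq\delta\mathbf 1_a+\{(A-\pi_1)^2+\pi_0\pi_1\}/(2\sqrt{\pi_0\pi_1})$. Then
$$
|\mathbb E_O[\mathbf 1_a\xi_a\mid X]|\le\sigma\,\mathbb E_O[\chi_a\mid X]\qquad\text{and}\qquad\mathbb E_O[\chi_a]=\pi_aB_a.
$$

The exact constant applies to sieves whose linear combinations are nearly Gaussian away from a set $\mathcal V$ of exceptional directions.

**Assumption 3 (Sieve).** There is a finite nonempty set $\mathcal V$ of unit vectors such that, with $|u|_{\mathcal V}\triangleq\max_{v\in\mathcal V}|v^\top u|$,
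$$
\Big|\log\mathbb E_R\exp(u^\top\zeta)-\tfrac12\|u\|^2\Big|\le L|u|_{\mathcal V}(1+\|u\|^2)\quad\text{whenever }|u|_{\mathcal V}\le1/L.\tag{1}
$$
We write $h\triangleq\ell+\log|\mathcal V|$.

**Lemma 2 (Examples).** The following sieves satisfy Assumption 3 with $L$ independent of $p$.

- (a) (Gaussian.) $\zeta=(1,X)$ with $X\sim\mathcal N(0,I)$. Here $|\mathcal V|=1$.
- (b) (Additive.) $\zeta$ consists of an intercept and independent centered blocks $\zeta^{(j)}$. For a fixed $J$, each block has dimension at most $J$ and $\mathbb E_R\exp(\|\zeta^{(j)}\|/J)\le2$. Here $|\mathcal V|=p$.
- (c) (Interactions.) $\zeta$ is an orthonormal basis of the polynomials of degree at most two in a Gaussian vector. Here $\log|\mathcal V|=O(\sqrt p)$.

Case (b) includes independent binary covariates and additive splines in independent covariates.

## 3 A Lower Bound for Every Learner

Define
$$
\Phi(n,\ell)\triangleq\sigma^2\max_{0\le r_a\le B_a/\sqrt{2\ell}}\ \frac{(r_0+r_1)^2}{1+(n/p)(e_0r_0^2+e_1r_1^2)}.\tag{2}
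$$
Below, $C_0$ depends only on $\varepsilon,e_1,\pi_1,\delta,L$, and on $\Lambda$ where it appears.

**Theorem 1 (Limit of borrowing).** For every $\varepsilon>0$ there is $C_0$ such that the following hold for all $N\ge C_0p$ and all $n\ge0$.

- (i) Under Assumption 3, if $p\ge C_0\ell h$, then $\mathcal M(n,N)\ge(1-\varepsilon)\Phi(n,\ell)$.
- (ii) For any sieve with $\|\zeta\|^2\le\Lambda p$ almost surely, $\mathcal M(n,N)\ge(1-\varepsilon)\Phi(n,\Lambda\ell)$.

The hard instances have equal covariate laws and a constant OBS propensity, so knowing the density ratio or the propensity does not help. In these instances, confounding hides the regression of arm $a$ wherever its absolute value is below about $\sigma B_a$. A dense regression of norm slightly below $\sigma B_a/\sqrt{2\ell}$ exceeds this level at only $o(p)$ OBS units. These are too few to estimate $p$ coefficients.

## 4 Fusion That Attains the Bound

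In describing the learner, we rescale $Y$ so that $\sigma=1$. It uses a tolerance $\eta\in(0,1/10)$ and a clipping level $K$.

### 4.1 A Short List from the OBS

A *slab* is a set $H=\{x:y_1\le v^\top\zeta(x)\le y_2\}$. We keep the coefficients whose residuals obey Lemma 1 on every slab.

**Definition 1 (Survivors and list).** Let $\varphi_{a,b}\triangleq\mathbf 1_a\,\mathrm{clip}_K(Y-\zeta^\top b)$ and $\nu\triangleq(p/N)^{1-\eta/2}$. A vector $b$ with $\|b\|\le L$ *survives* in arm $a$ if
$$
\big|\mathbb P_N[\mathbf 1_H\varphi_{a,b}]\big|\le\mathbb P_N[\mathbf 1_H(\chi_a+\eta)]+\nu\quad\text{for every slab }H.\tag{3}
$$
Put
$$
s\triangleq\sqrt{2(1-3\eta)\ell},\qquad \bar R_a\triangleq\frac{B_a+3\eta/\pi_a}{(1-\eta)^2s}.
$$
The list $\mathcal L_a$ is a smallest subset of $\{\|c\|\le L\}$ that contains $0$ and has a point within $\bar R_a$ of every survivor.

These conditions are semialgebraic in the values $(\zeta(X_i),A_i,Y_i)$, so the lists can be chosen measurably.

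**Proposition 1 (The list is short).** Suppose Assumptions 1–3 hold. For each $\eta$ there are $K$ and $C$, depending only on $\eta,\pi_1,\delta,L$, with the following property. If $N\ge Cp$, then with probability at least $1-p/N$, in both arms,
$$
\beta_a\text{ survives}\qquad\text{and}\qquad\log|\mathcal L_a|\le C\ell^5h .
$$

On a slab $s$ standard deviations out, a coefficient error of size $r$ moves the residual by $rs$. This need not expose any single error, because the covariates may be bounded in that direction or the arm may be absent from that slab. The proof shows that the tails in many nearly orthogonal directions together reproduce the whole population, where the bias allowance is $B_a$. Hence the survivors cannot extend beyond $\bar R_a$ in many such directions at once.

### 4.2 Algorithm and Risk

> **Algorithm 1: List-Fusion**
>
> 1. Form $\mathcal L_0$ and $\mathcal L_1$ from the OBS. Split the trial into $D^{\rm nuis}$ and $D^{\rm eval}$, each of size $\lceil\eta n\rceil$, and the remainder $D^{\rm tune}$.
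> 2. On $D^{\rm nuis}$, choose $c_a\in\mathcal L_a$ to minimize the median of block means of $\|c\|^2-2c^\top\zeta Y\mathbf 1_a/e_a$. Use $\lceil8(\log|\mathcal L_a|+\ell)\rceil$ equal blocks, and set $c_a=0$ if there are fewer units than blocks.
> 3. Let $T_a\triangleq\mathbf 1_a\zeta(Y-\zeta^\top c_a)/e_a$, and let $d_a$ be its average on $D^{\rm tune}$. Let $\Pi$ be the orthogonal projection onto the span of $d_0$ and $d_1$.
> 4. Return $\widehat\tau=\zeta^\top\{c_1-c_0+\Pi\,\mathbb P^{\rm eval}(T_1-T_0)\}$, where $\mathbb P^{\rm eval}$ averages over $D^{\rm eval}$.

**Theorem 2 (Risk of List-Fusion).** Suppose Assumption 3 holds. For every $\varepsilon>0$ there are $\eta$, $K$, and $C_0$ such that, if $p\ge C_0$, $N\ge C_0p$, and $n\ge C_0\ell^7h$, then
$$
\sup_{\mathcal P}\mathbb E[\mathcal R_0(\widehat\tau)]\le(1+\varepsilon)\Phi(n,\ell).
$$
If only the trial satisfies Assumption 1 and $P_O$ is arbitrary, the risk is still at most $C_0\sigma^2p/n$.

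Thus an unrelated OBS costs at most a constant factor relative to the trial-only order $\sigma^2p/n$.

**Corollary 1 (Exact minimax risk).** Fix $e_1,\pi_1,\delta,L$, and suppose Assumption 3 holds. If $N/p$, $p/(\ell h)$, and $n/(\ell^7h)$ tend to infinity, then $\mathcal M(n,N)/\Phi(n,\ell)\to1$. In particular,
$$
\mathcal M(n,N)\sim
\begin{cases}
\dfrac{\sigma^2p}{e_0e_1\{n+2p\log(N/p)\}}&\text{if }\delta=0\text{ and }\pi_1=e_1,\\[3mm]
\dfrac{4\sigma^2p}{n+2p\log(N/p)/(1+\delta)^2}&\text{if }\pi_1=e_1=\tfrac12 .
\end{cases}\tag{4}
$$

A trial of size $n'\gg p$ alone has the classical risk $\sigma^2p/(e_0e_1n')$. In the first case, the OBS therefore adds exactly $2p\log(N/p)$ trial units to first order. For sieves (a) and (b), the conditions on $n$ and $p$ hold when $n\gg\log^8N$ and $p\gg\log^2N$.

**Corollary 2 (Small trials).** Under Assumption 3, for every $\varepsilon>0$ there is $C_0$ such that $\mathcal M(n,N)\le\varepsilon\sigma^2$ whenever $p\ge C_0$, $N\ge C_0p$, and $n\ge C_0(1+\log|\mathcal V|)$.

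The required trial size is $O(1)$ for sieve (a), $O(\log p)$ for (b), and $O(\sqrt p)$ for (c). Neither the CATE nor the bias is assumed sparse.

## 5 Examples

In this section, $e_1=\pi_1=1/2$, $\sigma=1$, and $\zeta=(1,X)$ with $X$ uniform on $\{-1,1\}^{p-1}$.

### 5.1 DRF and RF Need Order $p$ Trial Units

Give DRF and RF an unlimited OBS from the same domain. They then know the OBS contrast $g(X)=\mathbb E_O[Y\mid X,A=1]-\mathbb E_O[Y\mid X,A=0]$, and their OBS averages become expectations. In a balanced trial, both minimize
$$
\mathbb P_R^{\rm tune}\big[(Z^\lambda-t)^2-\omega(g-t)^2\big]+\omega\,\mathbb E_O[(g-t)^2]\tag{5}
$$
plus a ridge penalty. Here $Z^\lambda$ is their pseudo-outcome, $\omega\in[0,1]$, and $\mathbb P_R^{\rm tune}$ averages over part of the trial. As in their experiments, $t$ ranges over the span of the features and $g$. Ties are broken by the smallest $\mathbb E_R[t^2]$, as they suggest.

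**Proposition 2 (Separation).** There is a pair in $\mathcal P$, with $\delta=0$, equal covariate laws, and OBS propensity $1/2$, on which these learners satisfy
$$
\mathbb E[\mathcal R_0(\widehat\tau)]\ge\frac43\Big(1-\frac n{p-1}\Big).
$$
This holds for every trial regression and every data-dependent choice of $\lambda$, $\omega$, and the ridge penalty, with or without cross-fitting.

When $\log p\ll n\ll p$, their risk stays above $4/3-o(1)$, while the minimax risk tends to zero by Cor. 2.

### 5.2 Some Randomization Is Necessary

**Proposition 3 (Smallest useful trial).** Let $k\ge1$ be an integer and $m\triangleq\lfloor(p-1)/k\rfloor\ge16$. If $n\le\frac12k^2\log m$, then $\mathcal M(n,N)\ge1/(4k)$ for every $N$.

Take $k=1$ and combine this with Cor. 2. For any fixed $\varepsilon<1/4$ and $N\ge C_0p$, the trial size needed for risk $\varepsilon$ is of exact order $\log p$.

**Remark 1 (Strata).** Thm. 2 needs some condition on the sieve. If $\zeta$ consists of the normalized indicators of $p$ equally likely strata, then $\mathcal M(n,N)\ge1-n/p$ for every $N$.

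## 6 Conclusion

Without a model of its bias, a large OBS is worth order $p\log(N/p)$ trial units for the sieves of Assumption 3, and Eq. (2) gives the exact constant (Thms. 1 and 2). Using this information reduces the required trial size from order $p$ for DRF and RF to the optimal order $\log p$ (Props. 2 and 3).

The upper bound uses a correctly specified sieve, its trial Gram matrix, and the constants of the model. We do not know a polynomial-time learner that attains it. We have also not determined the best power of $\ell$ in the condition on $n$. For binary covariates and $N$ polynomial in $p$, order $\ell^7\log p$ suffices, while Prop. 3 requires order $\ell^2\log p$.

## Appendix A: Proofs

**Conventions.** We set $\sigma=1$ and fix $\eta\in(0,1/10)$. Constants in $O(\eta)$ depend only on the model constants, and $C$ may also depend on $\eta$. A term is $o(1)$ if, for fixed $\eta$, it tends to zero uniformly as the threshold constant in the statement grows. The theorems follow by choosing $\eta$ small and then $C_0$ large.

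Under Assumption 3, Eq. (1) at $u=\pm v/L$ gives $\mathbb E_R\exp(\pm v^\top\zeta/L)\le\exp(3)$ for every unit vector $v$. Hence $v^\top\zeta$ has bounded moments of each order. By Minkowski's inequality, so does $\|\zeta\|^2/p$.

**Lemma 1.** Let $\widetilde\xi=\xi_a-\mathbb E_O[\xi_a\mid X]$. Then
$$
|\mathbb E_O[\mathbf 1_a\xi_a\mid X]|\le\delta\,\mathbb E_O[\mathbf 1_a\mid X]+|\mathbb E_O[(\mathbf 1_a-\pi_a)\widetilde\xi\mid X]|.
$$
Now use $|\mathbf 1_a-\pi_a|=|A-\pi_1|$ and $2|xy|\le x^2/\sqrt{\pi_0\pi_1}+\sqrt{\pi_0\pi_1}\,y^2$. Finally, $\mathbb E_O\chi_a=\delta\pi_a+\sqrt{\pi_0\pi_1}=\pi_aB_a$. ∎

**Lemma 2.** We always put the intercept direction in $\mathcal V$. Its coefficient $u_0$ contributes at most $|u_0-u_0^2/2|\le2|u_0|$ to the left side of Eq. (1). This proves (a).

For (b), let $\mathcal V$ be the coordinate vectors. For small $|u|_{\mathcal V}$, a third-order Taylor expansion shows that block $j$ contributes $O(\|u^{(j)}\|^3)=O(|u|_{\mathcal V}\|u^{(j)}\|^2)$, with constants depending on $J$. Sum over the independent blocks.

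For (c), take $X\sim\mathcal N(0,I_d)$ and write
$$
u^\top\zeta=u_0+b^\top X+(X^\top GX-\operatorname{tr}G)/\sqrt2,
$$
where $G$ is symmetric and $\|u\|^2=u_0^2+\|b\|^2+\|G\|_F^2$. Work in an eigenbasis of $G$, with small eigenvalues $g_j$. Coordinate $j$ contributes
$$
\frac{b_j^2}{2(1-\sqrt2g_j)}-\frac12\log(1-\sqrt2g_j)-\frac{g_j}{\sqrt2}=\frac{b_j^2+g_j^2}2\{1+O(|g_j|)\}
$$
to the log moment generating function. Add to $\mathcal V$ the matrices $yy^\top$ for $y$ in a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\max_j|g_j|\le2|u|_{\mathcal V}$, and $d\le\sqrt{2p}$. ∎

**Thm. 1.** Put $\Lambda=1$ in case (i).

*Outcome laws.* Let $U$ be independent of $X$, with $P(U=a)=\pi_a$. For $m\in\mathbb R$, put $k=\mathrm{clip}_{(1-\eta)\gamma_a}(m)$, and let $G_a(m)$ be the law of $(U,Y)$ given by
$$
Y\mid U=a\sim\mathcal N(m-k,\ \eta),\qquad
Y\mid U\ne a\sim\mathcal N\Big(m+\frac k{\gamma_a^2},\ \frac{1-\eta-k^2/\gamma_a^2}{1-\pi_a}\Big).
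$$
Then $Y$ has mean $m$ and variance $1-\eta+\pi_a\eta\le1$. Both conditional means and variances are Lipschitz in $m$, and the variances are at least $\eta(1-\eta)$. So the Fisher information $I_a(m)$ of $G_a(m)$ is at most $C$. For $|m|<(1-\eta)\gamma_a$, direct calculation gives
$$
I_a(m)=\frac1{1-\eta-m^2/\gamma_a^2}+\frac{2(1-\pi_a)m^2}{\gamma_a^4(1-\eta-m^2/\gamma_a^2)^2}.
$$
Hence $I_a(m)\le(1-\eta)^{-1}+Cm^2$ for almost every $m$.

Take $P_O^X=P_R^X$ and $m_a=\zeta^\top\beta_a$. Given $X$, let $(U,Y(a))$ have law $G_a(m_a)$ in the trial and $G_a(m_a-\mathrm{clip}_\delta(m_a))$ in the OBS. Let the potential outcomes be independent given $(X,U)$, and set $A=U$ in the OBS. This pair lies in $\mathcal P$ whenever $\|\beta_a\|\le L$.

An OBS outcome in arm $a$ is Gaussian with variance $\eta$. Its mean is a 1-Lipschitz function of $m_a$ that vanishes for $|m_a|\le(1-\eta)B_a$. We also reveal $U$ for the trial units, which can only lower the minimax risk.

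*Prior.* Let $\theta_1,\dots,\theta_p$ be i.i.d. with density proportional to $\exp(-y^2/2)(1-y^2/K_0^2)_+^2$. Its Fisher information tends to 1 as $K_0\to\infty$, so we fix $K_0$ to make it at most $1+\eta$. Its ratio to the standard normal density decreases in $|y|$. Thus $|\theta_j|$ is stochastically smaller than $|\mathcal N(0,1)|$, and by symmetry $\mathbb E\exp(y\theta_j)\le\exp(y^2/2)$.

Let $(r_0,r_1)$ attain $\Phi(n,\Lambda\ell)$, and put
$$
\kappa=\frac{1-\eta}{\sqrt{1+5\eta}},\quad \beta_a=(2a-1)\frac{\kappa r_a\theta}{\sqrt p},\quad z=\frac{\theta^\top\zeta}{\sqrt p},\quad z_0=\sqrt{2(1+5\eta)\Lambda\ell}.
$$
Then $\|\beta_a\|\le K_0r_a=o(1)$. Moreover, $|z|<z_0$ implies $|m_a|<(1-\eta)B_a$ in both arms.

*Tail bound.* Over the joint law of $\theta$ and $X$, we claim that
$$
P(|z|\ge z_0)\le9\exp\Big(-\frac{1+5\eta}{1+2\eta}\,\ell\Big).\tag{6}
$$
In case (ii), $z$ is sub-Gaussian with variance proxy $\Lambda$ given $X$, which gives the claim.

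In case (i), we have $\|\theta\|^2\le(1+\eta)p$ and $|\theta|_{\mathcal V}\le\sqrt{6h}$ outside an event of probability at most
$$
\exp(-\eta^2p/8)+2|\mathcal V|\exp(-3h)\le3\exp(-3\ell).
$$
Fix such a $\theta$, and put $y=z_0/(1+2\eta)$ and $u=\pm y\theta/\sqrt p$. Since $p\ge C_0\ell h$, we have $L|u|_{\mathcal V}\le\eta/4$. Eq. (1) gives $\log\mathbb E_R\exp(\pm yz)\le1+(1+2\eta)y^2/2$, and Chernoff's bound proves Eq. (6).

Note that $(1-\eta)(1+5\eta)/(1+2\eta)\ge1+\eta$. Hölder's inequality with exponents $1/\eta$ and $1/(1-\eta)$ therefore gives
$$
\mathbb E\big[p^{-1}\|\zeta\|^2\mathbf 1\{|z|\ge z_0\}\big]\le C(p/N)^{1+\eta}.
$$
Also $\mathbb E[p^{-1}\|\zeta\|^2m_a^2]\le r_a^2\,\mathbb E[p^{-2}\|\zeta\|^4]=o(1)$.

*Information.* Let $\bar I$ be the Fisher information of both samples about $\theta_j$, averaged over $j$ and over the prior. Since $\sum_j(\partial m_a/\partial\theta_j)^2\le r_a^2\|\zeta\|^2/p$,
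$$
\begin{aligned}
\bar I&\le\frac np\sum_ae_ar_a^2\,\mathbb E\Big[\frac{\|\zeta\|^2}pI_a(m_a)\Big]+C\frac Np\,\mathbb E\Big[\frac{\|\zeta\|^2}p\mathbf 1\{|z|\ge z_0\}\Big]\\
&\le\Big\{\frac1{1-\eta}+o(1)\Big\}\frac np\sum_ae_ar_a^2+o(1).
\end{aligned}
$$

We use the van Trees inequality (Gill and Levit, 1995). For a scalar parameter, it bounds the Bayes squared error below by the reciprocal of the sum of the prior information and the average Fisher information. It requires an absolutely continuous likelihood with mean-zero score and an absolutely continuous prior that vanishes at its endpoints, all of which hold here. Apply it to each $\theta_j$ given the others, and use Jensen's inequality. Every estimator then satisfies
$$
p^{-1}\mathbb E\|\widehat\theta-\theta\|^2\ge(1+\eta+\bar I)^{-1}.
$$
Projecting $\widehat\tau$ onto the sieve cannot increase its risk, and $\beta_1-\beta_0=\kappa(r_0+r_1)\theta/\sqrt p$. Therefore
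$$
\mathcal M(n,N)\ge\frac{\kappa^2(r_0+r_1)^2}{1+\eta+\bar I}\ge\{1-O(\eta)\}\,\Phi(n,\Lambda\ell).\qquad∎
$$

**Prop. 1.** Put $t_a=(1-\eta)s\bar R_a=(B_a+3\eta/\pi_a)/(1-\eta)$. Choose $K$ so that, in both arms,
$$
K\ge\frac{2(1+\delta^2)}\eta\qquad\text{and}\qquad K\ge t_a+\frac{1+\delta+2L^2}{\eta\pi_a}.\tag{7}
$$

*Step 1: uniform deviations.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Thm. 5.1). For a class of sets with growth function $\mathsf S$, with probability at least $1-\alpha$, every set $E$ in the class satisfies
$$
|\mathbb P_N(E)-P_O(E)|\le2\sqrt{\max\{\mathbb P_N(E),P_O(E)\}\,\frac{\log\mathsf S(2N)+\log(8/\alpha)}N}.
$$
Take $\alpha=p/N$ and the class of intersections of four half-spaces in the variables $(\zeta,A,Y)$. Sauer's lemma gives $\log\mathsf S(2N)\le Cp\ell$. So for any fixed $\eta'>0$, the deviation is at most $\eta'P_O(E)+C_{\eta'}p\ell/N$.

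Let $f$ be $\varphi_{a,b}$ or $\chi_a+\eta$, so that $|f|\le C$. For $y>0$, the sets $\{\pm\mathbf 1_Hf>y\}$ belong to the class and lie within $\{X\in H\}$. Integrate over $y$, take $\eta'$ small, and note that $p\ell/N=o(\nu)$. This gives, simultaneously for all $H$, $a$, and $b$,
$$
|(\mathbb P_N-\mathbb E_O)[\mathbf 1_Hf]|\le\tfrac\eta4P_O(H)+\tfrac\nu2.\tag{8}
$$
The rest of the proof is deterministic on this event.

By Eq. (7), $\mathbb E_O[|\xi_a-\mathrm{clip}_K\xi_a|\mid X]\le(1+\delta^2)/K\le\eta/2$. Lemma 1 then gives
$$
|\mathbb E_O[\mathbf 1_H\varphi_{a,\beta_a}]|\le\mathbb E_O[\mathbf 1_H(\chi_a+\eta/2)].
$$
With Eq. (8), this shows that $\beta_a$ survives. Conversely, Eqs. (3) and (8) show that every survivor $b$ satisfies
$$
|\mathbb E_O[\mathbf 1_H\varphi_{a,b}]|\le\mathbb E_O[\mathbf 1_H(\chi_a+2\eta)]+2\nu\quad\text{for every slab }H.\tag{9}
$$

*Step 2: many tails reproduce the population.* For a unit vector $v$, define
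$$
w_v=\exp(s\,v^\top\zeta-s^2/2)\,\mathbf 1\{|v^\top\zeta-s|\le\eta s\}.
$$
Then $w_v\le\exp\{(1/2+\eta)s^2\}\le(N/p)^{1-\eta}$, and each set $\{w_v\ge y\}$ with $y>0$ is a slab. Integrate Eq. (9) over these sets. Since $\nu(N/p)^{1-\eta}=o(1)$, every survivor satisfies
$$
|\mathbb E_O[w_v\varphi_{a,b}]|\le\mathbb E_O[w_v(\chi_a+2\eta)]+o(1).\tag{10}
$$

Put $\rho=\ell^{-2}$ and $M=\lceil N/p\rceil$. Call a family of unit vectors *spread* if $|v_j|_{\mathcal V}\le\rho$ for all $j$ and $v_i^\top v_j\le\rho$ for all $i\ne j$. For a spread family of size $M$, we claim that $\bar w=M^{-1}\sum_jw_{v_j}$ satisfies
$$
\mathbb E_O|\bar w-1|=o(1).\tag{11}
$$

The vectors $u=sv_j$, $(s\pm1)v_j$, and $s(v_i+v_j)$ have $\|u\|\le2s$ and $|u|_{\mathcal V}\le2s\rho$. For all of them, the error in Eq. (1) is $O(s^3\rho)=o(1)$. Write $z=v_j^\top\zeta$. Then $\mathbb E_R\exp(sz-s^2/2)=1+o(1)$, and the truncation in $w_{v_j}$ removes at most
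$$
\exp(-\eta s)\sum_\pm\mathbb E_R\exp\{sz-s^2/2\pm(z-s)\}=2\exp\{-\eta s+\tfrac12+o(1)\}=o(1).
$$
Thus $\mathbb E_Rw_{v_j}=1+o(1)$ and $\mathbb E_Rw_{v_j}^2\le2(N/p)^{1-\eta}=o(M)$. For $i\ne j$,
$$
\mathbb E_R[w_{v_i}w_{v_j}]\le\exp\{s^2v_i^\top v_j+o(1)\}\le1+o(1).
$$
Hence $\mathbb E_R(\bar w-1)^2=o(1)$. Assumption 2 and the Cauchy–Schwarz inequality give Eq. (11).

*Step 3: distant survivors lie in few directions.* Fix an arm $a$ and a center $c$ with $\|c\|\le L$. Suppose there are survivors $b_j=c+r_jv_j$, $j\le M$, with $r_j>\bar R_a$ and $(v_j)$ spread. We derive a contradiction.

Put $W=Y-\zeta^\top c$. Where $w_{v_j}>0$, we have $\zeta^\top(b_j-c)\ge t_a$, so $\varphi_{a,b_j}\le\mathbf 1_a\mathrm{clip}_K(W-t_a)$. Likewise, $\varphi_{a,b_j}\ge\mathbf 1_a\mathrm{clip}_K(W+t_a)$ where $w_{-v_j}>0$. Let $\bar w_\pm=M^{-1}\sum_jw_{\pm v_j}$. Averaging Eq. (10) over $j$ gives
$$
\mathbb E_O\big[\bar w_-\mathbf 1_a\mathrm{clip}_K(W+t_a)-\bar w_+\mathbf 1_a\mathrm{clip}_K(W-t_a)\big]\le\mathbb E_O[(\bar w_++\bar w_-)(\chi_a+2\eta)]+o(1).
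$$
The family $(-v_j)$ is also spread, and the functions multiplying $\bar w_\pm$ are bounded. By Eq. (11), we may replace $\bar w_\pm$ by 1 at cost $o(1)$. Since clipping is monotone, this yields
$$
2t_a\,P_O(A=a,\ |W|\le K-t_a)\le2\pi_aB_a+4\eta+o(1).
$$

On $\{A=a\}$ we have $W=\xi_a+\zeta^\top(\beta_a-c)$, so Assumptions 1 and 2 give $\mathbb E_O[\mathbf 1_a|W|]\le1+\delta+2L^2$. By Markov's inequality and Eq. (7), the left side above is at least $2t_a(1-\eta)\pi_a=2\pi_aB_a+6\eta$. This is a contradiction.

*Step 4: covering.* We use a perceptron-type argument. For each center $c$, let $F(c)$ be a maximal spread family among the directions $(b-c)/\|b-c\|$ of survivors with $\|b-c\|>\bar R_a$. Step 3 gives $|F(c)|<M$.

Build a tree with root $0$. The children of $c$ are the projections onto $\{\|\cdot\|\le L\}$ of the points $c+\rho\bar R_av$, for $v\in F(c)\cup\mathcal V\cup(-\mathcal V)$.

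Let $b$ be a survivor with $\|b-c\|>\bar R_a$, and let $u$ be its direction from $c$. If $|u|_{\mathcal V}>\rho$, then $v^\top u>\rho$ for some $v\in\pm\mathcal V$. Otherwise maximality gives such a $v$ in $F(c)$. Projection onto the ball does not increase the distance to $b$, so the corresponding child $c'$ satisfies
$$
\|b-c'\|^2\le\|b-c\|^2-\rho^2\bar R_a^2 .
$$
Since $\|b\|\le L$, every survivor is within $\bar R_a$ of a node of depth at most $D=\lceil L^2/(\rho\bar R_a)^2\rceil\le C\ell^5$. There are at most $(M+2|\mathcal V|)^D$ such nodes. By minimality, $\log|\mathcal L_a|\le C\ell^5h$. ∎

**Thm. 2.** Put $R_a=B_a/\sqrt{2\ell}$, so that $\bar R_a=\{1+O(\eta)\}R_a$. Write $\Delta_a=\beta_a-c_a$ and $\Delta=\Delta_1-\Delta_0$.

*Selection.* Condition on an OBS sample for which Prop. 1 holds. The variable in step 2 of Algorithm 1 has mean $\|c-\beta_a\|^2-\|\beta_a\|^2$ and variance at most $C$. There are $k\le C\ell^5h$ blocks, each of size at least $C_0\ell^2/C$.

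For large $C_0$, Chebyshev's inequality puts each block mean within $\eta R_a^2$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, all the medians have this accuracy except with probability $|\mathcal L_a|\exp(-k/8)\le p/N$. On either failure event, we still have $\|\Delta_a\|\le2L$. Hence
$$
\mathbb E\|\Delta_a\|^2\le\bar R_a^2+2\eta R_a^2+8L^2p/N\le\{1+O(\eta)\}R_a^2.\tag{12}
$$

*Shrinkage.* Given $c_a$, the vector $T_a$ has mean $\Delta_a$. For every unit vector $u$,
$$
\mathbb E_R(u^\top T_a)^2=e_a^{-1}\,\mathbb E_R\big[(u^\top\zeta)^2\{\xi_a^2+(\zeta^\top\Delta_a)^2\}\big]\le(1+C\|\Delta_a\|^2)/e_a.
$$
The projection $\Pi$ has rank at most two and is independent of $D^{\rm eval}$. Therefore
$$
\mathbb E[\mathcal R_0(\widehat\tau)]\le\mathbb E\|(I-\Pi)\Delta\|^2+C/n.
$$
For any fixed $\alpha_0,\alpha_1\in[0,1]$, we have $\|(I-\Pi)\Delta\|\le\|\alpha_1d_1-\alpha_0d_0-\Delta\|$. Also $T_1^\top T_0=0$ and $|D^{\rm tune}|\ge(1-3\eta)n$. A bias–variance decomposition gives
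$$
\mathbb E[\mathcal R_0(\widehat\tau)]\le\mathbb E\Big\{\sum_a(1-\alpha_a)\|\Delta_a\|\Big\}^2+\frac p{(1-3\eta)n}\sum_a\frac{\alpha_a^2}{e_a}\big(1+C\,\mathbb E\|\Delta_a\|^2\big)+\frac Cn.\tag{13}
$$
Eq. (13) uses no property of $P_O$. Taking $\alpha_0=\alpha_1=1$ proves the last claim of the theorem.

For the main claim, Eq. (12) and Minkowski's inequality bound Eq. (13) by
$$
\{1+O(\eta)\}\Big[\Big\{\sum_a(1-\alpha_a)R_a\Big\}^2+\frac pn\sum_a\frac{\alpha_a^2}{e_a}\Big]+\frac Cn.\tag{14}
$$

*Choice of weights.* Let $(r_0,r_1)$ attain Eq. (2), and put
$$
S=r_0+r_1,\qquad Q=1+\frac np\sum_ae_ar_a^2,\qquad\alpha_a=\frac{n\,e_ar_aS}{pQ}.
$$
The derivative of $S^2/Q$ in $r_a$ is $(2S/Q)(1-\alpha_a)$. Since $S>0$, it is positive if $r_a=0$, so the maximizer has $r_a>0$. Optimality then gives $\alpha_a\le1$, with equality unless $r_a=R_a$. Consequently,
$$
\sum_a(1-\alpha_a)R_a=\sum_a(1-\alpha_a)r_a=\frac SQ,\qquad\frac pn\sum_a\frac{\alpha_a^2}{e_a}=\frac{S^2(Q-1)}{Q^2}.
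$$
The bracket in Eq. (14) thus equals $S^2/Q=\Phi(n,\ell)$. Finally, the feasible point $(0,R_1)$ gives $1/\{n\Phi(n,\ell)\}\le1/(nR_1^2)+1/p=o(1)$, so the term $C/n$ is negligible. ∎

**Cors. 1 and 2.** The limit in Cor. 1 combines Thms. 1(i) and 2. By the Cauchy–Schwarz inequality, $\sum_ae_ar_a^2\ge e_0e_1(r_0+r_1)^2$, with equality when $e_0r_0=e_1r_1$. Both cases of Eq. (4) have $e_0B_0=e_1B_1$. The maximum in Eq. (2) is then attained at $r_a=R_a$, and
$$
\Phi(n,\ell)=\Big\{\frac{2\ell}{(B_0+B_1)^2}+\frac{e_0e_1n}p\Big\}^{-1}.
$$
Here $B_0+B_1$ equals $(e_0e_1)^{-1/2}$ in the first case and $2(1+\delta)$ in the second, which gives Eq. (4).

For Cor. 2, note that $\Phi(n,\ell)\le(B_0+B_1)^2/(2\ell)$. Discard OBS units until $N/p$ is a sufficiently large constant, and apply Thm. 2. ∎

**Prop. 2.** Put $d=p-1$, $v=d^{-1/2}(1,\dots,1)$, $z=v^\top X$, and $\mu=\mathbb E|z|$. Since $\mathbb Ez^2=1$ and $\mathbb Ez^4\le3$, Hölder's inequality gives $1/3\le\mu^2\le1$. Let $U$ be an independent fair bit, set $A=U$ in the OBS, and in both populations let
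$$
Y(a)=(2a-1)\mu z-(2U-1)\operatorname{sign}(z).
$$
This pair lies in $\mathcal P$, with $\tau_0=2\mu z$ and $g=2\{\mu z-\operatorname{sign}(z)\}$. By symmetry, $\mathbb E[X\operatorname{sign}(z)]=\mu v$. So $g$ is orthogonal to $1$ and to $X$.

Write $t=b_0+b^\top X+b_1g$, and let $\Pi_n$ project onto the span of all $n$ trial covariate vectors. The trial term of Eq. (5) depends on $b$ only through $\Pi_nb$. The OBS term, the ridge penalty, and the tie-breaking criterion depend on $b$ only through nonnegative multiples of $\|b\|^2$, and the last multiple is positive. Hence every fit has $b=\Pi_nb$, and so does every average of fits. By orthogonality,
$$
\mathcal R_0(\widehat\tau)\ge\|b-2\mu v\|^2\ge4\mu^2\|(I-\Pi_n)v\|^2.
$$
The matrix $\mathbb E\Pi_n$ is invariant under signed permutations and has trace at most $n$. It is therefore a multiple of $I$, and $\mathbb E\|\Pi_nv\|^2\le n/d$. ∎

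**Prop. 3 and Remark 1.** For $t$ in the sieve with $|t|\le1$, let $U$ be an independent fair bit, set $A=U$ in the OBS, and in both populations let
$$
Y(a)=(2a-1)\,t(X)\,\mathbf 1\{U\ne a\}+\mathcal N(0,\tfrac12).
$$
With equal covariate laws, this pair lies in $\mathcal P$ and has $\tau_0=t$. The law of the observed OBS data does not depend on $t$.

For Prop. 3, take $k$ disjoint blocks of $m$ coordinates. Draw independent indices $J_j$, uniform on block $j$, and put $t=k^{-1}\sum_jX_{J_j}$. With $U$ revealed, a trial unit has Kullback–Leibler divergence $\frac12\mathbb Et^2=1/(2k)$ from the model with $t=0$. By independence of the indices, their mutual informations with the data sum to at most $n/(2k)$.

By Fano's inequality, the average probability of misidentifying $J_j$ is at least
$$
1-\frac{n/(2k^2)+\log2}{\log m}\ge\frac12.
$$
Project the estimator onto the sieve and decode each block by its nearest candidate. Candidates are $\sqrt2/k$ apart, so each error costs at least $1/(2k^2)$ in risk. The total is at least $1/(4k)$.

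For Remark 1, let $t$ take independent uniform signs on the strata. At least $p-n$ strata contain no trial unit, and each contributes at least $1/p$ to the Bayes risk. ∎
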